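# On Evolutionary Optimization of Linearly Classifiable Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sampling-and-classification (SAC) algorithms have been analyzed on OneMax, linear functions and LeadingOnes through one shared property: at every fitness threshold, a linear classifier separates the good solutions from the bad ones. The resulting bounds rest on further assumptions about the learner. This paper asks what the property implies by itself, even when it holds only approximately.**

**We consider functions on $\{0,1\}^n$ each of whose sublevel sets is within Hamming distance $\rho$ of some halfspace, in the Hausdorff sense. We prove that the (1+1)-EA finds the exact optimum of every injective function of this kind in $n^{O(\rho+1)}$ expected evaluations, and that every black-box algorithm needs $n^{\Omega(\rho)}$ for $1\le\rho\le\sqrt n$. For $\rho=0$, steepest descent and the SAC algorithm RACOS also take polynomial time. The results follow from new bounds on chains of halfspaces. In particular, a nested chain whose consecutive members are at Hausdorff distance at least two has polynomial length, although distance one allows length $2^n$.**

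## I. Introduction

A central aim of the theory of evolutionary algorithms (EAs) is to find properties of an objective function that guarantee efficient optimization. Linearity is one [1], [2]. Several natural weaker properties are not. The (1+1)-EA can need exponential time on unimodal functions [1], and on monotone functions when the mutation rate is a large constant divided by $n$ [3].

The sampling-and-classification (SAC) framework [4], [5] suggests a different property. A SAC algorithm labels its samples by a fitness threshold, trains a classifier, and draws new samples from the positive region. Qian and Yu [6] studied it in discrete domains. They observed that a linear classifier can be correct at every threshold of OneMax, linear functions and LeadingOnes, and derived bounds of order $n\log n$. These bounds treat two characteristics of the learner, its error-target dependence and its shrinking rate, as constants. The implemented algorithm, RACOS, was compared with the (1+1)-EA only by experiment.

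This leaves a basic question. Does the existence of good linear classifiers make a function easy for such algorithms, and must the classifiers be learned in order to benefit from them? The difficulty is that each threshold has its own classifier. The weights may be exponentially large, and their signs may change exponentially often. There is then no single weight vector on which to base a drift argument, and a path of improving single-bit flips can visit all $2^n$ solutions.

We show that the existence of the classifiers is enough, and that they need only be correct up to a Hamming distance $\rho$.

- Every $\rho$-classifiable function (Definition 1) has a partition into $n^{O(\rho+1)}$ fitness levels such that every non-optimal solution can reach a better level by flipping $O(\rho+1)$ bits. For $\rho=0$, one bit suffices.
- The (1+1)-EA therefore optimizes every such function in $n^{O(\rho+1)}$ evaluations. For $1\le\rho\le\sqrt n$, no black-box algorithm can improve the exponent by more than a constant factor.
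- Steepest descent and RACOS optimize every $0$-classifiable function in polynomial time, with no assumption about the learner.

The constants in our exponents are very large. The results separate polynomial from superpolynomial time, and they do not improve the known bounds for individual benchmarks.

Section II gives the preliminaries, Section III proves the geometric theorems, Section IV applies them to the algorithms, and Section V concludes.

## II. Preliminaries

### A. Problems and Performance Evaluation

We minimize $f:\{0,1\}^n\to\mathbb R$, where $n\ge2$. The $i$-th bit of $x$ is $x(i)$, and distances are Hamming distances. Let $D_\alpha=\{x: f(x)\le\alpha\}$. A *halfspace* is a set $\{x\in\{0,1\}^n:\ell(x)\le0\}$ with $\ell$ affine. The coefficients of the variables in $\ell$ are its *weights*.

**Definition 1 ($\rho$-Classifiable Function)** *For an integer $\rho\ge0$, the function $f$ is $\rho$-classifiable if*

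*(a) for every nonempty $D_\alpha$ there is a halfspace $H$ such that each point of either set is within distance $\rho$ of the other set, and*

*(b) every non-optimal solution has a strictly better solution within distance $2\rho+1$.*

Condition (b) only excludes plateaus such as that of the needle function. It follows from (a) when $f$ is injective. Indeed, a halfspace is connected under single-bit flips, because each of its points can be moved to a fixed minimizer of $\ell$ without increasing $\ell$. Hence $D_{f(x)}$ is connected under steps of length at most $2\rho+1$, and all its points other than $x$ are better than $x$.

OneMax, linear functions and LeadingOnes are $0$-classifiable. So is the position of $x$ in the reflected Gray code, since halfspaces are closed under complement and under conjunction or disjunction with a new literal. Positive $\rho$ admits multimodal functions. Examples are the Jump function with gap $\rho$, and $f\circ\pi$ for any injective $0$-classifiable $f$ and any permutation $\pi$ of the cube that moves each point by at most $\rho$.

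Following [4], [6], the $(\epsilon,\delta)$-query complexity is the number of evaluations needed to evaluate, with probability at least $1-\delta$, a solution whose value is within $\epsilon$ of the optimum. Our theorems take $\epsilon=0$.

### B. Optimization Methods

The *(1+1)-EA* with rate $\chi/n$ flips each bit of its current solution independently with probability $\chi/n$, and keeps the result if it is no worse. *Steepest descent* moves to a best single-bit neighbor as long as this is an improvement.

*RACOS* [5], [6] has parameters $m\ge1$, $M\ge1$ and $\lambda\in(0,1)$, and starts with $m$ uniform samples. We use the labeling from the experiments of [6]. Each iteration has three steps.

1. Label the best solutions of the previous sample positive and the others negative. Pick a positive solution $x^+$.
2. Fix coordinates to their values in $x^+$, in uniformly random order, until the remaining subcube contains no negative solution and has at most $M$ free coordinates.
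3. Draw $m$ independent solutions. Each is uniform in this subcube with probability $\lambda$, and uniform in $\{0,1\}^n$ otherwise.

### C. Previous Theoretical Results

Injective $0$-classifiable functions are the *threshold* functions of Hammer, Simeone, Liebling and de Werra [7], who placed them in a hierarchy of classes on which greedy descent reaches the optimum. Williamson Hoke [8] proved a quadratic bound for random single-bit improvements on a class of orderings that includes the Klee–Minty cube. For quadratic objectives, every improving path from some starting point can be exponentially long [9].

A special-purpose polynomial algorithm for threshold functions can be obtained by sampling successive sublevel sets with the random walk of Morris and Sinclair [10]. That walk accepts worsening moves, so it does not describe an elitist EA. Comparison-based algorithms are also known for a single linear objective on arbitrary domains [11]. We are not aware of an earlier polynomial bound for the (1+1)-EA, steepest descent or RACOS on all threshold functions.

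We use the fitness-level method [12] and two other known ideas. The counting in Lemma 2 comes from binary search with lies [13]. Lemma 3 adapts the round-elimination argument for the greater-than problem in communication complexity [14], [15]. Both lemmas are proved here.

## III. Analysis on Chains of Classifiers

A long sequence of substantial improvements produces the following object.

**Definition 2 (Ladder)** *An $(r,R)$-ladder is a sequence $(x_t,H_t)$, $t=1,\dots,T$, of points and nonempty halfspaces of $\{0,1\}^n$ such that*

*(a) for $s<t$, every point of $H_t\cup\{x_t\}$ is within distance $r$ of $H_s$, and*

*(b) the distance from $x_t$ to $H_t$ is greater than $R$.*

Passing to a subsequence or complementing a coordinate preserves a ladder. We write $H_t=\{\ell_t\le0\}$, and by a small perturbation take all weights of $\ell_t$ to be nonzero. A bit is *wrong* at time $t$ if flipping it in $x_t$ decreases $\ell_t$. Flipping all wrong bits gives the minimizer of $\ell_t$, which lies in $H_t$. So more than $R$ bits are wrong.

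Let $g$ be affine with weights $w_i$ and a minimizing vertex $z$. Its *cost vector* $v$ has entries $v(i,\xi)=|w_i|$ for $\xi\ne z(i)$ and $v(i,z(i))=0$. With $v[y]=\sum_i v(i,y(i))$, we have $g(y)=\min g+v[y]$. We write $(\cdot)_+$ for the entrywise positive part. For cost vectors $v,v'$, a number $\mu\ge0$ and any bit $i$,

$$\max_{\xi\in\{0,1\}}(v-\mu v')(i,\xi)=\sum_{\xi\in\{0,1\}}(v-\mu v')_+(i,\xi).\tag{1}$$

This holds because at most one of the two entries is positive and at least one is nonnegative.

We first prove two lemmas used in both main theorems.

**Lemma 1** *Let $g,g'$ be affine, and let the weights of $g$ be at most $\omega$ in absolute value. Suppose some vertex of the cube has $g'\le0$, and every such vertex has $g\le\theta$. Then there is $\mu\ge0$ with $g\le\mu g'+\theta+\omega$ on the cube.*

*Proof.* The maximum of $g$ over the points of the solid cube with $g'\le0$ is attained at a point with at most one fractional coordinate. Round that coordinate so that $g'$ does not increase. This changes $g$ by at most $\omega$, so the maximum is at most $\theta+\omega$. Linear programming duality gives $\mu$. ■

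The second lemma says that a nearly increasing sequence of vectors makes few large jumps.

**Lemma 2** *Let $v^1,\dots,v^T\in[0,4]^d$ and $\gamma_1,\gamma_2,A\ge1$. Suppose that for all $s<t$,*

$$\|(v^s-\gamma_1v^t)_+\|_1\le A\quad\text{and}\quad\|(v^s/\gamma_2-v^t)_+\|_1\le A.$$

*Then $\{1,\dots,T\}$ can be cut into at most $32d^4$ intervals such that, whenever $t$ lies in the interval starting at $a$,*

$$\|(v^t/\gamma_2-\gamma_1v^a)_+\|_1\le21A.$$

*Proof.* Start a new interval whenever the desired inequality first fails. Let $u^0,\dots,u^N$ be the vectors at the starts of the intervals. Assume $N\ge1$ and put $D=\lfloor\log_2N\rfloor$.

A *probe* is a pair $(i,\theta)$, where $i$ is a coordinate and $\theta\in(0,4]$ is a multiple of $1/d$. There are $4d^2$ probes. Binary search identifies $k\in\{0,\dots,2^D-1\}$ by $D$ questions of the form "is $k<j$?". Let the probe $(i,\theta)$ answer yes exactly when $u^j_i\ge\theta$.

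Fix $k$, and let $\mathcal P_k$ consist of the probes with $\gamma_1u^k_i<\theta\le u^{k+1}_i/\gamma_2$. These ranges have total length greater than $21A$. Thus $|\mathcal P_k|\ge21Ad-d\ge20Ad$.

If $j\le k$, a probe in $\mathcal P_k$ answers incorrectly only when $\gamma_1u_i^k<\theta\le u_i^j$. If $j>k$, it does so only when $u_i^j<\theta\le u_i^{k+1}/\gamma_2$. In either case the hypothesis bounds the number of such probes by $Ad+d\le2Ad$.

Hence some probe answers at most $D/10$ of the questions on the search path of $k$ incorrectly. That probe and the positions of its errors determine $k$. Therefore

$$2^D\le4d^2\sum_{j\le D/10}\binom Dj\le4d^2\,2^{D/2}.$$

This gives $2^D\le16d^4$ and $N+1\le32d^4$. ■

### A. On Approximate Classifiers

**Theorem 1** *Let $C=2001$ and let $r\ge1$ be an integer. Every $(r,Cr)$-ladder has at most $33(2n)^{Cr+11}$ terms.*

We use the heaviest wrong bits to fix a common scale and truncate the other weights at that scale. After a few numerical parameters are fixed, the truncated weights move in essentially one direction, and Lemma 2 applies.

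*Proof.* **Step 1: normalization.** At each time, list $Cr$ wrong bits of largest absolute weight, in non-increasing order, together with their values in $x_t$. There are at most $(2n)^{Cr}$ possible lists. Keep the terms with the most frequent one, and call its bits the *anchors*.

Complement coordinates so that every $x_t$ equals $1$ on the anchors. Their weights are then positive. Scale $\ell_t$ so that the last anchor has weight $1$. Let $\sigma_k^t$ be the total weight of the anchors other than the first $kr$. It is zero for $k\ge C$.

Set all anchors to zero and consider $\ell_t$ on the other bits. Let $z_t$ be its minimizer and $-b_t\le0$ its minimum. Call one of these bits *heavy* at time $t$ if its absolute weight exceeds $1$, and *light* otherwise. Let $h_t$ be the number of heavy bits.

Truncate the entries of the cost vector at $1$ to obtain $v^t$, and put $g_t(y)=-b_t+v^t[y]$. Then $g_t$ is at most the restricted $\ell_t$. The two are equal on the face $F_t$ where all heavy bits agree with $z_t$. Let $c_t=\max_{F_t}g_t$, and let $u^t$ be the cost vector of $-g_t$. Thus

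$$g_t(y)=-b_t+v^t[y]=c_t+h_t-u^t[y].$$

We also write $x_t$ for its restriction to the non-anchor bits. No heavy bit is wrong, so $x_t\in F_t$. Flipping all anchors does not bring $x_t$ into $H_t$, so $g_t(x_t)>0$. In particular $0\le b_t<n$ and $0<c_t\le n$.

For $s<t$, at most $r$ flips bring $x_t$ into $H_s$. They leave anchor weight at least $\sigma_1^s$ and change $g_s$ by at most $r$. Hence

$$g_s(x_t)\le r-\sigma_1^s.\tag{2}$$

So every term except possibly the last satisfies $\sigma_1^s\le b_s+r<2n$. Discard the last term. Then keep a largest class of terms for which the seven numbers

$$h_t,\ b_t,\ c_t,\ \sigma_1^t,\ \sigma_{C-5}^t,\ \sigma_{C-4}^t,\ \sigma_{C-3}^t$$

have the same integer parts. There are at most $(2n)^7$ classes. Denote these integer parts by $h,b,c,\sigma_k$, and set $\sigma_C=\sigma_{C+1}=0$. It suffices to show that at most $32(2n)^4$ terms remain.

Put $\Delta=\sigma_{C-5}$. Since the anchor weights are non-increasing and at least $1$,

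$$\sigma_{C-3}\ge3r,\qquad4r\le\sigma_{C-4}\le\Delta-r,\qquad\sigma_1\ge400\Delta,\qquad b\ge\sigma_1-r\ge399\Delta.$$

**Step 2: comparing two times.** For $k\in\{C-5,C-4,C\}$, define

$$p_k=c+\sigma_k+2,\qquad q_k=c+\sigma_{k+1}-r-1,\qquad e_k=p_k-q_k.$$

The preceding inequalities give $1\le e_k\le\Delta$.

Fix $s<t$. Suppose $y\in F_t$ satisfies $g_t(y)+\sigma_k+1\le0$, as $z_t$ does. Extend $y$ by setting the first $kr$ anchors to $0$ and the others to $1$. The resulting point lies in $H_t$, and so is within $r$ flips of $H_s$. As in (2), this gives $g_s(y)\le r-\sigma_{k+1}$. Lemma 1, applied on $F_t$, yields $\mu\ge0$ with

$$g_s+\sigma_{k+1}-r-1\le\mu\,(g_t+\sigma_k+1)\quad\text{on }F_t.\tag{3}$$

Evaluating at $z_t$ gives $\mu(b-\sigma_k-1)\le b+r+2-\sigma_{k+1}$, and so

$$\mu\le1+2e_k/b.\tag{4}$$

Now write (3) in terms of $u^s$ and $u^t$, and maximize over the light bits using (1). With light and heavy referring to time $t$, we obtain

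$$\sum_{i\text{ light}}\sum_\xi(\mu u^t-u^s)_+(i,\xi)+\sum_{i\text{ heavy}}\bigl(1-u^s(i,z_t(i))\bigr)\le\mu p_k-q_k.\tag{5}$$

Both sums are nonnegative, so $\mu\ge q_k/p_k$.

**Step 3: the case $c\ge b$.** Take $k=C$. Then $(1-\mu)b\le e_Cb/p_C\le\Delta$. By (4), $\mu\le\gamma:=1+2\Delta/b<1.01$. For $y\in F_t$, inequality (3) gives

$$v^s[y]-\mu v^t[y]\le(1-\mu)b+\mu+r+2\le2\Delta.$$

Maximize over the light bits using (1). For a heavy bit and the value excluded by $F_t$, the entry of $v^s$ is at most $1$, which is the entry of $v^t$. It follows that

$$\|(v^s-\gamma v^t)_+\|_1\le2\Delta\qquad(s<t).$$

Apply Lemma 2 with $\gamma_1=\gamma_2=\gamma$ and $A=2\Delta$. Suppose an interval starting at $a$ contains some $t>a$. By (2),

$$v^a[x_t]\le b+1+r-\sigma_1\le b-399\Delta.$$

Since $\gamma^2\le1+5\Delta/b$,

$$v^t[x_t]\le\gamma^2v^a[x_t]+42\gamma\Delta\le b-394\Delta+43\Delta<b.$$

This contradicts $g_t(x_t)>0$. So every interval has one term, as required.

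**Step 4: the case $c<b$.** Take $k\in\{C-5,C-4\}$, so that $q_k\ge c+1$. We claim that

$$\|(u^t-(p_k/q_k)u^s)_+\|_1\le4e_k\qquad(s<t).\tag{6}$$

We have $p_k/q_k\ge\max(1,1/\mu)$. So the light bits contribute at most $1/\mu$ times the first sum in (5), and the heavy bits contribute at most the second sum. If $\mu\le1$, the total is at most $p_k-q_k/\mu\le e_k$. If $\mu>1$, it is at most $e_k+(\mu-1)p_k\le4e_k$, by (4) and $p_k\le3b/2$. This proves (6).

Write $p,q,e$ for the values at $k=C-5$, and $p',q',e'$ for those at $k=C-4$. By (6), Lemma 2 applies to the vectors $u^t$ in reverse order, with

$$\gamma_1=p'/q',\qquad\gamma_2=p/q,\qquad A=4\max(e',e/\gamma_2).$$

If some interval has more than one term, there are $s<t$ with

$$\|(u^s/\gamma_2-\gamma_1u^t)_+\|_1\le21A.$$

Sum the entries $(i,x_t(i))$ over the bits $i$ that are light at time $t$. For $u^t$ the sum is $c_t-g_t(x_t)\le c+1\le q'$. For $u^s$, by (2), it is at least

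$$u^s[x_t]-h=c_s-g_s(x_t)\ge c+399\Delta.$$

Therefore

$$c+399\Delta\le\gamma_2p'+84\max(\gamma_2e',e).\tag{7}$$

Now $\gamma_2=1+e/q$ and $e'\le p'=q+r+3\le3q$. Thus $\gamma_2p'\le p'+3e\le c+5\Delta$ and $\gamma_2e'\le e'+3e\le4\Delta$. The right side of (7) is at most $c+341\Delta$, a contradiction. Again every interval has one term. ■

### B. On Exact Classifiers

Theorem 1 needs a distance much larger than the rounding error of Lemma 1. For exactly nested halfspaces we can reduce the distance to the smallest possible value.

**Theorem 2** *Every $(0,1)$-ladder has $n^{O(1)}$ terms. Equivalently, a nested chain of nonempty halfspaces whose consecutive members are at Hausdorff distance at least two has polynomial length.*

Here the rounding error can exceed the progress made in one step. The following lemma handles this situation.

**Lemma 3** *For every positive integer $\Lambda$ there is a constant $\kappa$ with the following property. For $t=1,\dots,T$, let $P_t,Q_t$ be probability vectors on $N\ge2$ symbols, let $\varphi_t,\psi_t\in[-1,1]^N$, and let $a_t\in\mathbb R$. Put*

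$$G(s,t)=a_s+\Lambda\bigl(\langle P_s,\varphi_t\rangle+\langle Q_t,\psi_s\rangle\bigr).$$

*If $G(s,t)\ge1$ for $s<t$ and $G(s,t)\le-1$ for $s>t$, then $T\le N^\kappa$.*

*Proof.* Let $K=4\Lambda+3$ and $D=\lceil64\Lambda^2K\ln N\rceil$. It suffices to show $T<K^D$. Otherwise, identify the first $K^D$ times with $\{1,\dots,K\}^D$ in lexicographic order.

Draw such a time $\tau$ uniformly, and then draw one symbol from $P_\tau$ and one from $Q_\tau$. The pair of symbols has entropy at most $2\ln N$. By the chain rule, there is a prefix of $\tau$ given which the mutual information between the pair and the next digit is at most $2\ln N/D$.

Let a superscript $(k)$ denote the average over the times with this prefix and next digit $k$. Let $\bar P,\bar Q$ be the averages of $P^{(k)},Q^{(k)}$ over $k$. For each $k$, the relative entropy of $P^{(k)}$ from $\bar P$ is at most $2K\ln N/D$. Pinsker's inequality gives

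$$\|P^{(k)}-\bar P\|_1\le2\sqrt{K\ln N/D}\le\frac1{4\Lambda}.$$

The same holds for $Q$.

Average $G(s,t)$ over $s$ with next digit $k$ and, independently, $t$ with next digit $l$. The result is within $1/2$ of $A_k+B_l$, where

$$A_k=a^{(k)}+\Lambda\langle\bar Q,\psi^{(k)}\rangle,\qquad B_l=\Lambda\langle\bar P,\varphi^{(l)}\rangle.$$

Taking $l=k+1$ and $l=k-1$ shows that $B_{k+1}-B_{k-1}\ge1$. Summing over $k=2,4,\dots,K-1$ gives $B_K-B_1\ge2\Lambda+1$. This contradicts $|B_l|\le\Lambda$. ■

*Proof of Theorem 2.* **Step 1: removing large weights.** Let $w^t_i$ be the weights of $\ell_t$. Each time has at least two wrong bits. At the cost of a factor $4n^2$ in length, assume that the two heaviest wrong bits are always $p$ and $q$, in this order, and that $x_t(p)=x_t(q)=1$. Scale so that $w_p^t=1$. Then $0<w_q^t\le1$, and every other wrong bit $j$ has $|w_j^t|\le w_q^t$.

For $s\le t$, flipping $p$ in $x_s$ gives a point outside $H_s\supseteq H_t$. Hence

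$$\ell_t(x_s)>1\quad(s\le t),\qquad\ell_t(x_s)\le0\quad(s>t).\tag{8}$$

Cut the ladder into $4n^3$ consecutive blocks of nearly equal length. A bit $i$ *spoils* a block if $x_t(i)$ is not constant on the block and $|w_i^t|>2$ at some time in it. We show that some block is unspoiled.

Otherwise, one bit $i\notin\{p,q\}$ spoils at least $2n^2$ blocks with the same sign of its large weight. Complementing $i$ if needed, take this sign to be positive. From every second one of these blocks, choose a time with $w_i^t>2$. This gives times $\tau_1<\dots<\tau_J$, where $J=n^2$, with a block spoiled by $i$ between any two consecutive ones.

Fix $k<J$. There is an affine $\ell'$ with $w'_p=1$ and $|w'_i|\le1$ such that

$$H_{\tau_{k+1}}\subseteq\{\ell'\le0\}\subseteq H_{\tau_k}.$$

To see this, take two times in the intervening block at which $x_t(i)$ differs. If $i$ is wrong at one of them, use the function at that time. Otherwise the weights of $i$ at the two times have opposite signs, and a convex combination of the two functions has $w_i'=0$.

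Let $F$ be the face on which $(y(p),y(q),y(i))=(1,1,0)$, and put $Y_k=F\cap H_{\tau_k}$. Let $W_k$ be the set of bits other than $p,q$ that are wrong at time $\tau_k$. The bit $i$ is too heavy to be wrong at that time, so $i\notin W_k$ and $x_{\tau_k}\in F$. We claim:

$$\text{flipping a bit }j\in W_{k+1}\text{ in a point of }Y_{k+1}\text{ gives a point of }Y_k.\tag{9}$$

This takes three moves.

1. Flip $j$ and set $q$ to $0$. This does not increase $\ell_{\tau_{k+1}}$.
2. Set $p$ to $0$ and $i$ to $1$. This does not increase $\ell'$.
3. Set $i$ to $0$ and both $p$ and $q$ to $1$. This decreases $\ell_{\tau_k}$.

The nesting of the three halfspaces proves (9).

For each bit $j$, mark the last $n$ indices $k$ with $j\in W_k$, or all of them if there are fewer. At most $n(n-3)$ indices are marked, so some $k<J$ is unmarked. Every $j\in W_k$ then belongs to at least $n$ later sets. As $|W_k|\le n-3$, we can greedily choose distinct indices $k_j$ with $k<k_j<J$ and $j\in W_{k_j}$.

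Start from $x_{\tau_J}\in Y_{J-1}$ and pass through $Y_{J-1}\subseteq\dots\subseteq Y_k$. At index $k_j$, use (9) if needed to give bit $j$ its value in $x_{\tau_k}$. We end with $y\in Y_k$ that agrees with $x_{\tau_k}$ on every wrong bit. Thus $\ell_{\tau_k}(x_{\tau_k})\le\ell_{\tau_k}(y)\le0$, contradicting (8).

Keep an unspoiled block. In each $\ell_t$, substitute the values of all bits on which the $x_t$ agree throughout the block, including $p$ and $q$. Put $g_t=2\ell_t-1$. Its weights are at most $4$ in absolute value, and

$$g_t(x_s)\ge1\quad(s<t),\qquad g_t(x_s)\le-1\quad(s>t).\tag{10}$$

For $s<t$ and every vertex $y$, we also have

$$g_t(y)\le0\ \Rightarrow\ g_s(y)\le1,\qquad g_s(y)\ge0\ \Rightarrow\ g_t(y)\ge-1.\tag{11}$$

The first implication follows from $H_t\subseteq H_s$ after setting $p$ to $0$. The second follows from $H_t\subseteq H_s$ directly.

**Step 2: stabilizing the weights.** Put $b_t=-\min g_t$ and $c_t=\max g_t$. After discarding the first and last terms, both numbers lie in $[1,4n]$, by (10). At the cost of a factor $16n^2$, assume that their integer parts are constants $b$ and $c$. Reversing time and negating every $g_t$ preserves (10) and (11) and exchanges $b$ with $c$. We may therefore assume $b\le c$.

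For $s<t$, Lemma 1 gives $g_s\le\mu g_t+5$ for some $\mu\ge0$. Evaluating at a minimizer of $g_t$ yields

$$\mu\le\gamma:=1+6/b\le7.$$

Evaluating at a maximizer of $g_s$ yields $(1-\mu)(c+1)\le6$, and hence $(1-\mu)b\le6$. Let $v^t$ be the cost vector of $g_t$. By (1),

$$\|(v^s-\gamma v^t)_+\|_1\le\max_y\bigl(g_s(y)-\mu g_t(y)\bigr)+b_s-\mu b_t\le12.$$

Apply Lemma 2 with $\gamma_1=\gamma_2=\gamma$ and $A=12$. Keep a longest interval, at the cost of a factor $32(2n)^4$, and let $a$ be its first time. On this interval,

$$\|(v^t-\gamma^2v^a)_+\|_1\le1764,\qquad\|(v^a/\gamma-v^t)_+\|_1\le12.$$

Move each entry of $v^t$ to the nearest point between the corresponding entries of $v^a/\gamma$ and $\gamma^2v^a$. This gives, with entrywise multiplication,

$$v^t=v^a+\zeta_tv^a+\eta_t,\qquad\|\zeta_t\|_\infty\le\gamma^2-1\le48/b,\qquad\|\eta_t\|_1\le1776.$$

**Step 3: applying Lemma 3.** For times $s,t>a$ in the interval,

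$$g_t(x_s)=g_a(x_s)+(\zeta_tv^a)[x_s]+\bigl(\eta_t[x_s]+b_a-b_t\bigr).$$

This has the form required by Lemma 3, with $\Lambda=2000$ and $N=4n+3$.

For the middle term, (10) gives $v^a[x_s]\le b_a-1\le b$. Let $P_s$ give mass $v^a(i,x_s(i))/b$ to the symbol $(i,x_s(i))$, and take $\varphi_t=b\zeta_t/\Lambda$.

The last term is a linear combination of the constant $1$ and the indicators of $x_s(i)=\xi$. Its coefficients depend only on $t$, and their absolute values sum to at most $1777$. Use two symbols for each of these functions, one for each sign. Let $Q_t$ give the appropriate symbol the absolute coefficient divided by $\Lambda$, and let $\psi_s$ list the signed function values. In both distributions, put the remaining mass on a symbol where $\varphi_t$ and $\psi_s$ vanish.

By (10) and Lemma 3, the interval has $n^{O(1)}$ terms. The preceding selections lost a factor $O(n^{11})$, which proves the theorem. ■

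Theorem 2 is sharp in two respects. With distance one in place of two, the sublevel sets of an injective linear function form a chain of length $2^n$. It also fails for intersections of two halfspaces. To see this, let $B(x)\in[0,2^n)$ be the binary value of $x$, let $|x|$ be its number of ones, and consider

$$\bigl\{x:\ 0\le2^n(|x|-\lfloor n/2\rfloor)+B(x)\le\alpha\bigr\},\qquad\alpha<2^n.$$

These sets add the points of the middle layer one at a time, and any two of those points are at distance at least two.

### C. On Fitness Levels

**Theorem 3** *Let $f$ be $\rho$-classifiable. Put $R=1$ if $\rho=0$, and $R=2002(2\rho+1)$ otherwise. There are values*

$$\max f=\beta_1>\beta_2>\dots>\beta_L=\min f,\qquad L=n^{O(\rho+1)},$$

*such that, for every $k<L$, each point of $D_{\beta_k}$ is within distance $R$ of $D_{\beta_{k+1}}$.*

*Proof.* Let $f_R(x)$ be the minimum of $f$ within distance $R$ of $x$. While $\beta_k>\min f$, define

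$$\beta_{k+1}=\max\{f_R(x):x\in D_{\beta_k}\},$$

and let $y_k$ attain this maximum. Definition 1(b) gives $\beta_{k+1}<\beta_k$. It remains to bound $L$.

For $k+2\le L$, the point $y_k$ lies in $D_{\beta_k}$ and is at distance greater than $R$ from $D_{\beta_{k+2}}$. For $2t+1\le L$, put $x_t=y_{2t-1}$, and let $H_t$ be the halfspace that approximates $D_{\beta_{2t+1}}$. By the triangle inequality, these form a $(2\rho,R-\rho)$-ladder. Apply Theorem 2 if $\rho=0$, and Theorem 1 with $r=2\rho+1$ otherwise. ■

## IV. Analysis on Algorithms

The *level* of $x$ is the largest $k$ with $f(x)\le\beta_k$. An algorithm need not know the levels or the classifiers. We use one consequence of the Chernoff bound: among $\lceil8(L+\ln\frac1\delta)/p\rceil$ trials, each succeeding with conditional probability at least $p$, at least $L$ succeed with probability at least $1-\delta$.

### A. On the (1+1)-EA

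**Theorem 4** *Let $1\le\chi\le n/2$. On every $\rho$-classifiable function, the (1+1)-EA with rate $\chi/n$ has expected optimization time at most $4^\chi n^{O(\rho+1)}$, and $(0,\delta)$-query complexity at most*

$$4^\chi\,n^{O(\rho+1)}\Bigl(1+\ln\frac1\delta\Bigr).$$

*Conversely, for $1\le\rho\le n$, every black-box algorithm has $(0,\frac12)$-query complexity at least $\frac12\binom n\rho$ on some injective $\rho$-classifiable function.*

*Proof.* The level never decreases. By Theorem 3, every non-optimal solution reaches a higher level by flipping some set of at most $R$ bits. The algorithm flips exactly this set with probability at least

$$(\chi/n)^R(1-\chi/n)^n\ge n^{-R}4^{-\chi}.$$

Both upper bounds follow.

For the lower bound, let $z$ have exactly $\rho$ ones. Put $f_z(z)=-1$ and $f_z(x)=B(x)$ for $x\ne z$. Each nonempty sublevel set is either the halfspace $\{z\}$, or the union of $\{z\}$ with a halfspace containing the zero vector. Thus $f_z$ is injective and $\rho$-classifiable. Until $z$ is evaluated, the answers do not depend on $z$. For uniformly random $z$, any $Q$ evaluations therefore find it with probability at most $Q/\binom n\rho$. ■

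For $1\le\rho\le\sqrt n$, the query complexity of the class is thus $n^{\Theta(\rho)}$, and the standard (1+1)-EA attains it. For fixed $\rho$, the upper bound is polynomial whenever $1\le\chi=O(\log n)$. Rates with $\chi=\omega(\log n)$ already take superpolynomial time on OneMax [2].

The proof only needs the algorithm to mutate a best-so-far solution with inverse polynomial probability in each step. It therefore also covers elitist algorithms with polynomial populations, crossover or learned models, provided they include such mutations.

### B. On Steepest Descent and RACOS

**Theorem 5** *Let $f$ be $0$-classifiable. Steepest descent reaches an optimum in $n^{O(1)}$ steps from every starting point. For fixed $M$ and $\lambda$, RACOS finds an optimum with probability at least $1-\delta$ when run with*

$$T=n^{O(1)}\Bigl(1+\ln\frac1\delta\Bigr)\ \text{ iterations and }\ m=\Bigl\lceil\frac{2^M}{\lambda}\ln\frac{2T}{\delta}\Bigr\rceil.$$

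*Proof.* By Theorem 3, a best neighbor of a non-optimal solution has a higher level. This proves the first statement.

For RACOS, take $T\ge8n(L+\ln\frac2\delta)$. In one iteration, the probability of missing a given best point of the positive subcube is at most $(1-\lambda2^{-M})^m\le\delta/(2T)$. With probability at least $1-\delta/2$, no iteration misses it. Since the subcube contains $x^+$, the level of $x^+$ then never decreases.

Suppose $x^+$ is not optimal, and let $i$ be a bit whose flip gives a best neighbor. This neighbor is better than $x^+$, so it is not a negative example. With probability $1/n$, the bit $i$ is last in the random order. It then remains free, because the subcube consisting of $x^+$ and this neighbor already satisfies the stopping rule. The positive subcube therefore contains a point of higher level.

Call an iteration successful if this happens or if $x^+$ is already optimal. With probability at least $1-\delta/2$, there are at least $L$ successes. Together, the two events imply that an optimum is evaluated. ■

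The Trap problem of [6] differs from OneMax only at its optimum. A run on Trap agrees with a run on OneMax until that point is evaluated, so these upper bounds also hold for Trap with $\epsilon=1$.

## V. Conclusions

Linear classifiability, which [6] used to analyze SAC algorithms on particular benchmarks, is a general sufficient condition for efficient evolutionary optimization. The classifiers may change arbitrarily between thresholds, may be wrong up to a fixed Hamming distance, and need never be learned. On this class, learning them can save at most a polynomial factor over the (1+1)-EA. When the classifiers are exact, steepest descent and RACOS are polynomial as well.

The main open question is quantitative. The constant in the exponent of Theorem 1 is in the thousands, and the exponent from our proof of Theorem 2 is far larger. We have not determined the true number of fitness levels, or whether the (1+1)-EA is ever asymptotically slower on a $0$-classifiable function than on LeadingOnes.
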